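# The Logistic Relaxation of Two-Sample Multi-Dividing Ontology Learning Is Consistent Exactly When Optimal Functions Survive Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two-sample multi-dividing ontology learning maximizes a sum of pairwise AUCs minus $\lambda$ times the absolute AUC gap between two groups. In computation each indicator is replaced by a logistic function, and Zhu and Hua asked for the statistical properties of this relaxation. We answer for any number of rates, measuring excess risk against all measurable, possibly randomized, functions. For every distribution, the relaxation is consistent if and only if every way of breaking the ties of an optimal function leaves it optimal. The same holds for any continuous function of finitely many AUCs. For the two-sample criterion, small excess risks transfer linearly for all but countably many of the $\lambda$ that leave a nonzero optimal gap. For every $\lambda$, an $\alpha$-Hölder condition on the distribution of pairwise accuracy-to-gap ratios gives the exponent $\alpha/(1+\alpha)$. Over a scale-invariant VC-major class containing an optimum, the resulting learning rates are $n^{-1/2}$ and $n^{-\alpha/(2+2\alpha)}$. The slower rate is attained in the worst case, already for two rates.

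**INDEX TERMS** Multi-dividing ontology learning, two-sample setting, AUC, surrogate consistency.

## I. INTRODUCTION

An ontology organizes concepts as the vertices of a graph, and an ontology function gives each vertex a real score. In the multi-dividing framework the vertices fall into $k$ ordered rates, which the scores should respect [2]. Zhu and Hua [1] split each rate into two groups, penalized the difference between the groups' AUCs, and gave a bound of order $n^{-1/2}$ for the exact empirical maximizer. Their objective is discontinuous, so they proposed a logistic relaxation and left its statistical behavior open.

Vogel *et al.* [3] had introduced the criterion for $k=2$ as a model of fair ranking. They too train with the relaxation and prove their bound for the exact criterion. Kallus and Zhou [4] and Yang *et al.* [5] proposed other functions of group-wise AUCs. For a single unpenalized AUC, Gao and Zhou [6] gave consistency conditions for convex losses, and Charoenphakdee *et al.* [7] treated symmetric losses, including the sigmoid. Uematsu and Lee [8] found the optimal multipartite score for three rates and for special costs; no tractable form is available in general [9]. In classification, Lohaus *et al.* [10] showed that relaxed fairness constraints can be met by unfair rules, and Song *et al.* [11] constructed consistent surrogates. We know of no consistency theorem for the relaxation of [1] with $\lambda>0$, even for $k=2$.

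The usual method compares a function with a known optimum, one pair of vertices at a time. Here the optimum is unknown and the penalty couples all pairs. We show instead that the relaxed AUCs of any function are the exact AUCs of a randomized function with ties. Breaking those ties moves the AUCs in every direction in which the relaxation can err. This yields an exact criterion for consistency (Theorem 1), excess risk bounds (Theorem 2), learning rates (Theorem 3) and lower bounds (Theorem 4).

## II. SETTING OF THE RELAXED ONTOLOGY ALGORITHM

### A. TWO-SAMPLE MULTI-DIVIDING CRITERION

Vertices are points of a Borel set $V\subseteq\mathbb R^p$. Let $\mathcal D_a^z$ be the law of a vertex of rate $a\in\{1,\dots,k\}$ and group $z\in\{0,1\}$, where $k\ge2$. Rate $a$ has law $\mathcal D_a=\pi_a^0\mathcal D_a^0+\pi_a^1\mathcal D_a^1$, with $\pi_a^z>0$. For independent $v^a\sim\mathcal D_a$, set

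$$AUC(f)=\sum_{a<b}\Big(\mathbb P\{f(v^a)>f(v^b)\}+\tfrac12\mathbb P\{f(v^a)=f(v^b)\}\Big),$$

and define $AUC^z$ likewise from the laws $\mathcal D_a^z$. The criterion of [1] is

$$R_\lambda(f)=AUC(f)-\lambda|AUC^0(f)-AUC^1(f)|,\qquad\lambda\ge0.\tag{1}$$

We call $AUC^0-AUC^1$ the *gap*.

An ontology function may use, besides the vertex, a uniform random number drawn independently for each vertex. One such number generates countably many, so constructions using further independent randomness stay in this class.

Fix a probability measure $\mu$ under which all $\mathcal D_a^z$ have bounded densities, such as their average. Below, $v,v'$ are independent with law $\mu$, and a prime marks a quantity belonging to $v'$. The AUC of two laws with densities $\varphi,\psi$ is

$$\tfrac12+\tfrac14\mathbb E\big[(\varphi(v)\psi(v')-\psi(v)\varphi(v'))\operatorname{sgn}(f-f')\big].$$

Every continuous function of finitely many AUCs therefore has the form

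$$R(f)=\Phi(Q(f)),\qquad Q(f)=\mathbb E[K\operatorname{sgn}(f-f')],\qquad K=\sum_{i,j=1}^r c_{ij}\varphi_i(v)\varphi_j(v').\tag{2}$$

Here $\Phi:\mathbb R^m\to\mathbb R$ is continuous, $c_{ij}=-c_{ji}\in\mathbb R^m$, and the $\varphi_i$ are bounded. This covers the AUC-based criteria of [3]–[5]. For (1) we have $m=2$, $r=2k$ and

$$K=(\omega,\zeta),\qquad\Phi(s,t)=\tfrac12\tbinom k2+s-\lambda|t|,$$

where $\omega$ is the kernel of the pooled AUC and $\zeta$ is the kernel of the gap.

### B. LOGISTIC RELAXATION AND TIES

The relaxation replaces each comparison by $\sigma(f-f')$, where $\sigma(t)=1/(1+e^{-t})$. Thus

$$\tilde R(f)=\Phi(\tilde Q(f)),\qquad\tilde Q(f)=\mathbb E\big[K\tanh\tfrac{f-f'}2\big].$$

In [1] the relaxed penalty carries an extra factor $c$. That gives the relaxation of $R_{c\lambda}$, so we take $c=1$ except in Theorem 4(i).

Let $\xi$ be independent noise with the Gumbel density $\exp(-s-e^{-s})$. It is classical that $\xi-\xi'$ has distribution function $\sigma$ [12]; smoothing a ranking criterion by score noise also appears in [13]. We get

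$$\tilde Q(f)=Q(f+\xi),\qquad\lim_{n\to\infty}\tilde Q(nf)=Q(f).\tag{3}$$

So $R$ and $\tilde R$ have the same supremum $R^*$. Put

$$\mathcal E(f)=R^*-R(f),\qquad\tilde{\mathcal E}(f)=R^*-\tilde R(f).$$

The relaxation is *consistent* if $\tilde{\mathcal E}(f_n)\to0$ always implies $\mathcal E(f_n)\to0$.

A *tie class* of $f$ is an event $\{f=s\}$ of positive probability. We say that $g$ *refines* $f$ if $f<f'$ implies $g<g'$ almost surely. Any secondary score $u\in(0,1)$ gives a refinement $(1-u)F(f-)+uF(f)$, where $F$ is the distribution function of $f$. If $u$ is independent and uniform, this refinement is uniform on $[0,1]$ and has the same $Q$ as $f$. We call this breaking ties at random.

*Remark 1:* If $\mu$ is atomless, restricting to nonrandomized functions changes neither $R^*$ nor whether the relaxation is consistent. Indeed, rounding and truncation approximate $(Q(f),\tilde Q(f))$ using finitely valued functions. By the Dvoretzky–Wald–Wolfowitz theorem [14], each of these has a nonrandomized counterpart with the same numbers $\mathbb E[\varphi_i(v)\mathrm I(f=s)]$, hence the same $Q$ and $\tilde Q$.

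## III. THEORETICAL ANALYSIS OF THE RELAXATION

### A. AN EXACT CRITERION FOR CONSISTENCY

**Theorem 1:** Every criterion of the form (2), and in particular (1) for any $k$, $\lambda$ and distribution, has a possibly randomized maximizer. Its logistic relaxation is consistent if and only if

> (T) every refinement of every maximizer is a maximizer.

We need three lemmas. Set

$$\mathcal A=\{Q(f):f\text{ an ontology function}\},\qquad\mathcal T=\{(Q(f),Q(g)):g\text{ refines }f\}.$$

For a bounded random weight $w\ge0$, let $Z(w)\subset\mathbb R^m$ be the symmetric compact convex set with support function

$$y\mapsto\mathbb E\big[|\langle y,K\rangle|\,w\big].$$

It contains $\mathbb E[KT]$ whenever $|T|\le w$. Write $Z_f=Z(e^{-|f-f'|})$. Since $|\operatorname{sgn}t-\tanh(t/2)|\le2e^{-|t|}$,

$$Q(f)-\tilde Q(f)\in2Z_f.\tag{4}$$

**Lemma 1:** The sets $\mathcal T$ and $\mathcal A$ are compact.

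*Proof.* The set $\mathcal T$ is bounded and projects onto $\mathcal A$, so it suffices to show that $\mathcal T$ is closed. Let $g_n$ refine $f_n$. After breaking ties at random, $g_n$ is uniform on $[0,1]$. The tie classes of $f_n$ then correspond to disjoint open intervals of values of $g_n$. Let $C_n$ be the complement of their union in $[0,1]$.

For closed $C$, let $\chi_C(s,t)$ indicate that the closed interval between $s$ and $t$ meets $C$. Almost surely,

$$\operatorname{sgn}(f_n-f_n')=\operatorname{sgn}(g_n-g_n')\chi_{C_n}(g_n,g_n').$$

The laws of $(v,g_n)$ have fixed marginals, so along a subsequence they converge weakly to the law of some $(v,g)$ with the same marginals. For every bounded measurable $H$,

$$\mathbb E[KH(g_n,g_n')]\to\mathbb E[KH(g,g')].$$

To see this, approximate the $\varphi_i$ and $H$ in $L^1$ by bounded continuous functions. The errors are uniform in $n$ because the marginals are fixed.

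Along a further subsequence, $C_n\to C$ in the Hausdorff metric. For $s\ne t$ we have $\chi_{C_n}(s,t)\to\chi_C(s,t)$, unless $s$ or $t$ is one of the countably many endpoints of the complementary intervals of $C$. Hence $\chi_{C_n}\to\chi_C$ in $L^1$. Put $f=\max\{s\in C:s\le g\}$. Then $g$ refines $f$, and $(Q(f_n),Q(g_n))\to(Q(f),Q(g))$. □

**Lemma 2:** For every $g$ and every $z\in Z(\mathrm I(g=g'))$, some refinement $h$ of $g$ satisfies

$$Q(h)=Q(g)+\frac{z}{3r(m+1)}.$$

*Proof.* Write $Z=Z(\mathrm I(g=g'))$. Let $X$ be the set of increments $Q(h)-Q(g)$ over refinements $h$. Then $X\subseteq Z$.

Fix $y\in\mathbb R^m$ and put $K_y=\langle y,K\rangle$. Let $\rho$ be the unnormalized law of $v$ on one tie class. The functions $K_y(\cdot,v')$ lie in a subspace of $L^1(\rho)$ of dimension at most $r$. By Auerbach's lemma, this subspace has a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, these functionals are integration against functions $a_i$ with $|a_i|\le1$. Therefore

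$$\iint|K_y|\,d\rho\,d\rho\le\sum_i\int\Big|\int K_y(v,v')a_i(v)\,d\rho(v)\Big|\,d\rho(v')\le r\iint K_y\,a(v)b(v')\,d\rho\,d\rho$$

for suitable $a,b$ with values $\pm1$. For the last step, take the largest summand, and choose first $b$ and then $a$ as the sign of the corresponding inner integral.

Split the class according to $(a,b)=(1,1),(-1,1),(-1,-1),(1,-1)$. Rank the four parts downward in this cyclic order. Averaged over the four starting points, the sign of a comparison is $(a(v)b(v')-b(v)a(v'))/4$. By antisymmetry, some starting point therefore increases $\langle y,Q\rangle$ by at least $\frac1{2r}\iint|K_y|\,d\rho\,d\rho$.

Do this in every tie class. Comparing support functions shows that the closure of $\operatorname{conv}X$ contains $Z/(2r)$. It is also contained in $Z$. A convex set contains the relative interior of its closure, so $\operatorname{conv}X\supseteq Z/(3r)$.

By Carathéodory's theorem, $z/(3r)=\sum_{i=0}^mt_ix_i$ is a convex combination of the increments $x_i$ of refinements $h_i$. Give each vertex independently the label $i$ with probability $\sqrt{t_i/(m+1)}$. These probabilities sum to at most one; the remaining vertices get a blank label. Within each tie class, order first by label, then by $h_i$ within label $i$, leaving blanks tied. Pairs with different labels contribute nothing, because $\mathbb E[K\mathrm I(g=g')]=0$. The increment is thus $\sum_it_ix_i/(m+1)$. □

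The next lemma is the main step.

**Lemma 3:** Let $\beta=3e^6r(m+1)^2$. For every $f$ and every $z\in Z_f$,

$$\big(\tilde Q(f),\ \tilde Q(f)+z/\beta\big)\in\mathcal T.$$

*Proof.* Put $h=f+\xi$, so that $Q(h)=\tilde Q(f)$. For an integer $j$, the conditional density of $h$ given $(v,f)$ is, throughout $I_j=(j,j+1)$, at least

$$b_j(f)=e^{f-j-2}\,\mathrm I(f\le j).$$

We can therefore generate $h$ together with a mark $J\in\mathbb Z\cup\{*\}$, where $\mathbb P\{J=j\mid v,f\}=b_j(f)$. Given $J=j$, the score is uniform on $I_j$ and independent of $(v,f)$. Given $J=*$, it follows the remaining part of the density.

Suppose that each of these uniform laws is replaced by another law $\rho_j$ on $I_j$, still independent of $(v,f)$. Pairs with the same integer mark contribute zero to $Q$ both before and after the change. Pairs with different integer marks, or with two marks $*$, are unaffected. Pairs with marks $j$ and $*$ contribute $\int F_j\,d\rho_j$, where

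$$F_j(s)=2\,\mathbb E\big[K\,\mathrm I(J=j,J'=*)\operatorname{sgn}(s-h')\big]\in\mathbb R^m.$$

The mean of $F_j$ over $I_j$ lies in the convex hull of its values. By Carathéodory's theorem, some $\rho_j$ with at most $m+1$ atoms has the same integral. The resulting function $g$ satisfies $Q(g)=\tilde Q(f)$ exactly.

Two vertices with mark $j$ are tied under $g$ with probability at least $1/(m+1)$. Taking $j=\lceil\max(f,f')\rceil$ gives

$$\mathbb P\{g=g'\mid v,f,v',f'\}\ge\frac{b_j(f)b_j(f')}{m+1}\ge\frac{e^{-6}e^{-|f-f'|}}{m+1}.$$

Hence $Z(\mathrm I(g=g'))\supseteq e^{-6}Z_f/(m+1)$, and Lemma 2 completes the proof. □

**Proof of Theorem 1.** A maximizer exists by Lemma 1.

Suppose that (T) fails, so that some maximizer $f$ has a nonoptimal refinement $g$. The functions $f_n=nf+g/n$ order vertices as $g$ does, while $\tilde Q(f_n)\to Q(f)$. Thus $\tilde{\mathcal E}(f_n)\to0$ but $\mathcal E(f_n)=\mathcal E(g)>0$.

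Now assume (T). Let $O$ be the compact set of maximum points of $\Phi$ on $\mathcal A$. Then

$$(q,\bar q)\in\mathcal T,\quad q\in O\quad\Longrightarrow\quad\bar q\in O.\tag{5}$$

Let $\tilde{\mathcal E}(f_n)\to0$. We must show that every subsequential limit $\bar q$ of $Q(f_n)$ lies in $O$. Put

$$Y_n=K\operatorname{sgn}(f_n-f_n'),\qquad U_n=|f_n-f_n'|.$$

Along a further subsequence, $(Y_n,U_n)$ converges in law to $(Y,U)$, with $Y$ bounded and $U\in[0,\infty]$. Then $\bar q=\mathbb EY$, and for every $t>0$,

$$\tilde Q(tf_n)\to q(t):=\mathbb E[Y\tanh(tU/2)].$$

By assumption $q(1)\in O$.

*Step 1: the path $q(t)$, $t\ge1$, stays in $O$.* Let $Z^{(t)}$ have support function $\mathbb E[|\langle y,Y\rangle|e^{-tU}]$. The sets defined in the same way from $(Y_n,U_n)$ are contained in $Z_{tf_n}$. They converge to $Z^{(t)}$, since their support functions converge. Lemmas 1 and 3 give

$$(q(t),\,q(t)+z/\beta)\in\mathcal T\qquad\text{for all }z\in Z^{(t)}.\tag{6}$$

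Let $L$ be the smallest subspace containing $Y$ almost surely on $\{U<\infty\}$. Each $Z^{(t)}$ is a neighborhood of zero in $L$. Each difference $q(t)-q(s)$ lies in $L$, because its integrand vanishes on $\{U=\infty\}$.

Fix $T>1$. On $[1,T]$ we have $Z^{(t)}\supseteq Z^{(T)}$, and $q$ is uniformly continuous. Finitely many applications of (5) and (6) therefore give $q(T)\in O$. Letting $T\to\infty$ yields

$$q(\infty):=\mathbb E[Y\mathrm I(U>0)]\in O.$$

*Step 2: $(q(\infty),\bar q)\in\mathcal T$.* For each $s\in[0,1]$, the function $f_n$ refines $g_{n,s}=\lfloor Tf_n+s\rfloor$. For uniform $s$, a given pair is separated by $g_{n,s}$ with probability $w_n=\min(1,TU_n)$. The indicator of separation has mean absolute deviation $2w_n(1-w_n)$. So some $s_n$ satisfies

$$\big|Q(g_{n,s_n})-\mathbb E[Y_nw_n]\big|\le2\|K\|_\infty\,\mathbb E[w_n(1-w_n)].$$

Let $n\to\infty$ and then $T\to\infty$. The right side tends to zero, and $\mathbb E[Y_nw_n]$ tends to $q(\infty)$. Since $\mathcal T$ is closed, Step 2 follows. Now (5) gives $\bar q\in O$. □

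### B. EXCESS RISK IN THE TWO-SAMPLE SETTING

From now on $R=R_\lambda$, so $\beta=54e^6k$. The optimal value $R^*(\lambda)$ is convex and nonincreasing. Let $\lambda^*\in[0,\infty]$ be the least point beyond which it is constant. Then $\lambda<\lambda^*$ exactly when no maximizer has zero gap. For $\lambda>\lambda^*$, the maximizers are the functions of largest AUC among those with zero gap.

Reversing one comparison changes the pooled AUC and the gap in the ratio $\omega/\zeta$. Define the weighted distribution of this ratio and its concentration function by

$$\nu(B)=\mathbb E\big[|\zeta|\,\mathrm I(\zeta\ne0,\ \omega/\zeta\in B)\big],\qquad M(t)=\sup_{|\theta|\le\lambda}\nu([\theta-t,\theta+t]).$$

**Theorem 2:** For every $k$ and every distribution, the following hold, with $\varepsilon=\tilde{\mathcal E}(f)$.

(i) For all but countably many $\lambda\in(0,\lambda^*)$ there is $\varepsilon_0>0$, depending on $\lambda$ and the distribution, such that

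$$\mathcal E(f)\le(1+2\beta)\varepsilon\qquad\text{whenever }\varepsilon\le\varepsilon_0.$$

(ii) The relaxation is consistent either for all $\lambda>\lambda^*$ or for none. It is consistent there exactly when $\mathbb E[|\zeta|\mathrm I(f=f')]=0$ for every maximizer $f$.

(iii) For all $\lambda$, $f$ and $t>0$,

$$\mathcal E(f)\le(1+2\beta)\varepsilon+4\lambda\big(M(t)+\beta\varepsilon/t\big).\tag{7}$$

In particular, the relaxation is consistent if $\nu$ has no atom in $[-\lambda,\lambda]$. If $M(t)\le Lt^\alpha$ for all $t>0$, where $L>0$ and $\alpha\in(0,1]$, then

$$\mathcal E(f)\le(1+2\beta)\varepsilon+8\lambda L^{1/(1+\alpha)}(\beta\varepsilon)^{\alpha/(1+\alpha)}.\tag{8}$$

**Proof of Theorem 2.** Put $d=(d_1,d_2)=Q(f)-\tilde Q(f)$. By (4) and Lemma 3,

$$\tilde Q(f)+sd\in\mathcal A\qquad\text{for }|s|\le1/(2\beta).\tag{9}$$

(i) By convexity, $R^*$ is differentiable outside a countable set. At a point of differentiability in $(0,\lambda^*)$ its derivative is some $-\gamma<0$. Every $q\in O$ satisfies $R^*(\lambda')\ge R^*(\lambda)-(\lambda'-\lambda)|q_2|$ for all $\lambda'\ge0$, so $|q_2|=\gamma$.

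We claim that $d\to0$ as $\varepsilon\to0$. Consider a sequence with $\tilde Q(f)\to q\in O$ and $d\to\bar d$. By (9), $q+s\bar d\in\mathcal A$ for small $|s|$. Near $q$ the function $\Phi$ is affine, so all these points are optimal. Their second coordinates then have modulus $\gamma$. This forces $\bar d_2=0$, and hence $\bar d_1=0$.

For small $\varepsilon$, the second coordinate therefore has constant sign on the segment $\tilde Q(f)+[-1,1]d$, and $\Phi$ is affine there. Taking $s=-1/(2\beta)$ in (9) gives

$$\tilde R(f)+\frac{\tilde R(f)-R(f)}{2\beta}\le R^*,$$

which is the stated bound.

(ii) The maximizers do not depend on $\lambda>\lambda^*$, so neither does (T). If a maximizer has $\mathbb E[|\zeta|\mathrm I(f=f')]>0$, Lemma 2 gives a refinement with nonzero gap, and (T) fails. Otherwise all refinements keep the gap at zero. Reversing a tie-breaking rule negates its effect on the AUC, so optimality forces that effect to vanish, and (T) holds.

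(iii) We have $\Phi(q+z)\ge\Phi(q)+z_1-\lambda|z_2|$. Lemma 3 and the minimax theorem give

$$\beta\varepsilon\ge\max_{z\in Z_f}\min_{|\theta|\le\lambda}(z_1-\theta z_2)=\min_{|\theta|\le\lambda}\mathbb E\big[|\omega-\theta\zeta|e^{-|f-f'|}\big].\tag{10}$$

Take a minimizing $\theta$. By (4), $|d_1-\theta d_2|\le2\beta\varepsilon$. As in margin arguments for classification [15], split the pairs according to whether $|\omega-\theta\zeta|\le t|\zeta|$. This gives

$$|d_2|\le2\,\mathbb E\big[|\zeta|e^{-|f-f'|}\big]\le2\big(M(t)+\beta\varepsilon/t\big).$$

Now (7) follows from $\tilde R(f)-R(f)\le|d_1-\theta d_2|+2\lambda|d_2|$. If $\nu$ has no atom in $[-\lambda,\lambda]$, compactness gives $M(t)\to0$ as $t\to0$. For (8), take $t=(\beta\varepsilon/L)^{1/(1+\alpha)}$, or let $t\to0$ if $\varepsilon=0$. □

Consistency can be verified without knowing a maximizer. In the second case below, $\nu$ consists of two atoms, so we use Theorem 1 directly.

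**Corollary 1:** The relaxation is consistent for every $\lambda\ge0$ in each of the following cases.

(i) The $2k$ laws $\mathcal D_a^z$ have linearly independent real-analytic densities on $\mathbb R^p$. Distinct nondegenerate Gaussian laws are an example [16].

(ii) We have $k=2$, and the groups occupy disjoint sets $V_0,V_1$. With $\mu=(\mathcal D_1+\mathcal D_2)/2$ and $x=d\mathcal D_1/d\mu$, the laws of $x$ on $V_0$ and on $V_1$ are atomless and have the same support.

*Proof.* (i) Take $\mu$ to be the average of the $2k$ laws. Multiplied by the density of $\mu\otimes\mu$, the kernel $\omega-\theta\zeta$ is analytic. It is not identically zero, because the product of the densities of $\mathcal D_1^0$ and $\mathcal D_2^1$ has coefficient $\pi_1^0\pi_2^1/4$. Its zero set is therefore null, so $\nu(\{\theta\})=0$ for every $\theta$.

(ii) Put $w_z=\pi_1^z\pi_2^z$. Here $\omega=(x-x')/2$, which is nonzero almost surely. The kernel $\zeta$ equals $\omega/w_0$ on $V_0^2$, equals $-\omega/w_1$ on $V_1^2$, and vanishes elsewhere. We show that no maximizer has a tie class, which implies (T).

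Suppose that a maximizer $f$ has one. Lemma 2 and the minimax argument of (10) give a $\theta$ with $\omega=\theta\zeta$ on almost all tied pairs. Hence all tie classes lie in the same group. By symmetry, assume that it is $V_0$, so that $\theta=w_0$. Put

$$W=Q_1-\theta Q_2,\qquad G(v,s)=\mathbb E\big[(\omega-\theta\zeta)\operatorname{sgn}(s-f')\mid v\big].$$

Take an event $B$ determined by $(v,f)$ and a number $s$ that is not an atom of $f$. Move an independent fraction $t$ of $B$ to score $s$, and break the new ties at random. The gap changes by $O(t)$, and each old tie survives with probability at least $(1-t)^2$. For small $t$, Lemma 2 restores the original gap without changing $W$. By optimality, the move cannot have increased $W$.

Differentiating at $t=0$ gives $\mathbb E[\mathrm I_B(G(v,s)-G(v,f))]\le0$. Use a countable dense set of such $s$, and note that $G(v,\cdot)$ is everywhere the average of its one-sided limits. It follows that $f$ maximizes $G(v,\cdot)$ almost surely.

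On $V_1$ we have $G(v,s)=xH(s)-N(s)$, where $H(s)$ is an integral of $\operatorname{sgn}(s-f')$ with strictly positive weights. Adding the optimality inequalities of two vertices gives $(x-x')(H(f)-H(f'))\ge0$. Thus $f$ orders $V_1$ according to $x$.

For $v\in V_0$, only vertices of $V_1$ contribute to $G(v,s)$. Since these are sorted, $G(v,s)$ is maximal precisely when $v$ is correctly ordered against almost all of them. So almost every pair from different groups is ordered according to $x$. Consider the open interval between the essential infimum and supremum of $x$ on a tie class. It has no mass from $V_1$ and positive mass from $V_0$, contradicting the equality of supports. □

### C. LEARNING RATES

Draw independent i.i.d. samples from the $k$ rates, with their group labels. Let $n_*$ be the smallest of the $2k$ subsample sizes. Let $\mathcal F$ be a class of nonrandomized functions, closed under multiplication by positive constants. Assume that its superlevel sets have VC-dimension at most $\Gamma$, where $\Gamma\ge1$, and satisfy the usual measurability conditions. The *relaxed algorithm* returns any $\hat f\in\mathcal F$ whose empirical relaxed criterion is within $n_*^{-1/2}$ of the supremum over $\mathcal F$.

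**Theorem 3:** For a universal constant $C$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathcal E(\hat f+\xi)=\tilde{\mathcal E}(\hat f)\le\inf_{f\in\mathcal F}\mathcal E(f)+Ck^2(1+\lambda)\sqrt{\frac{\Gamma+\log(k/\delta)}{n_*}}.\tag{11}$$

Suppose that the infimum is zero, and let all sample sizes grow. Then $\mathcal E(\hat f)\to0$ in probability under (T). Moreover, $\mathcal E(\hat f)=O_{\mathbb P}(n_*^{-1/2})$ for the $\lambda$ of Theorem 2(i), and $\mathcal E(\hat f)=O_{\mathbb P}(n_*^{-\alpha/(2+2\alpha)})$ if $M(t)\le Lt^\alpha$ for all $t>0$.

**Proof of Theorem 3.** For $N$ i.i.d. points, with probability at least $1-\delta$, the empirical and true probabilities of all sets in a class of VC-dimension $\Gamma$ differ by at most $C'\sqrt{(\Gamma+\log(1/\delta))/N}$ [17]. Apply this to the $k$ pooled samples and, conditionally on the group labels, to the $2k$ subsamples, with $\delta/(3k)$ in place of $\delta$. Let $\eta$ be the resulting uniform bound on the errors of the score distribution functions.

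The function $\sigma(s-s')$ is monotone in each variable and takes values in $[0,1]$. Replacing one score law by its empirical version thus changes a relaxed AUC by at most $\eta$, whatever the scale of $f$. The relaxed criterion is therefore estimated within $2\binom k2(1+2\lambda)\eta$ uniformly over $\mathcal F$. By (3) and closure under scaling, $\sup_{\mathcal F}\tilde R\ge\sup_{\mathcal F}R$. This proves (11), whose equality comes from (3). The remaining statements follow from Theorems 1 and 2. □

The same uniform bound gives the rate $n_*^{-1/2}$ for the exact empirical maximizer, as in [1] and [3]. The relaxed algorithm can be strictly worse.

**Theorem 4:** Let $k=2$ and $\lambda>0$.

(i) There are an atomless distribution and nonrandomized functions $f_n$ that approach the supremum of $\tilde R_{c\lambda}$ for every $c>0$, while their excess risk for $R_\lambda$ equals $2\lambda/27$.

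(ii) Let $\alpha\in(0,1]$. Over distributions with $M(t)\le18t^\alpha$, the exponent $\alpha/(1+\alpha)$ in (8) cannot be increased. Moreover, there are a class $\mathcal F$ as above with $\Gamma=2$ and a constant $c_0>0$ with the following property. For every large $n$, some such distribution has a maximizer in $\mathcal F$, and with $n$ observations per rate, with probability at least $c_0$, every output of the relaxed algorithm satisfies

$$\mathcal E(\hat f)\ge\frac{2\lambda}9\,n^{-\alpha/(2+2\alpha)}.$$

**Proof of Theorem 4.** Let $\mu$ be uniform on $[-1,1]\times\{1,2,3\}$, with coordinates $(x,y)$. We write functions of $y$ as triples. Given mean-zero functions $a,b$ with $|a|+|b|/2\le1$, take all $\pi_a^z=1/2$ and

$$\mathcal D_1^z=(1+u_z)\mu,\qquad\mathcal D_2^z=(1-u_z)\mu,\qquad u_z=a+(-1)^zb/2.$$

Then $\omega=(a-a')/2$ and $\zeta=(b-b')/2$. We use $b=\kappa(1,2,-3)$ with $0<\kappa\le1/3$. The gap of a function of $y$ is

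$$\frac\kappa9(-T_{12}+4T_{13}+5T_{23}),\tag{12}$$

where $T_{ij}=\operatorname{sgn}(f(i)-f(j))$. For the relaxed gap, $T_{ij}=\tanh((f(i)-f(j))/2)$.

(i) Take $\kappa=1/3$, $a=(1/2,-1/4,-1/4)$ and $f_n=(n,0,\log4)$ for $n\ge2$. The relaxed values satisfy $T_{12},T_{13}\to1$ and $T_{23}=-3/5$. So the relaxed gap tends to zero, and the relaxed AUC tends to its upper bound $1/2+\mathbb E|\omega|$. That bound is therefore the optimal value for every penalty weight. The exact AUC of $f_n$ also equals it, but the exact gap is $-2/27$.

(ii) Take $a=\tau x$ with $\tau=\kappa^{1+1/\alpha}$. Then $\omega$ has density at most $1/\tau$ and is independent of $\zeta$, and $|\zeta|\le3\kappa$. Hence

$$M(t)\le3\kappa\min(1,6t\kappa/\tau)\le3\kappa(6t\kappa/\tau)^\alpha\le18t^\alpha.$$

The function $x$ has zero gap and the largest possible AUC, so it is a maximizer and $R^*=1/2+\tau/3$.

Let $g=(4,0,1)$. By (12), the relaxed gap of $sg$ is $\kappa D(s)$, where

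$$9D(s)=-\tanh(2s)+4\tanh(3s/2)-5\tanh(s/2).$$

Since $D(0)=0$, $D'(0)>0$ and $D(\infty)=-2/9$, there are $0<s_1<s_0<s_2$ with $D(s_1)>0=D(s_0)>D(s_2)$. Every function of $y$ has exact and relaxed pooled AUC equal to $1/2$. Therefore

$$\tilde{\mathcal E}(s_0g)=\frac\tau3,\qquad\mathcal E(sg)=\frac\tau3+\frac{2\lambda}9\tau^{\alpha/(1+\alpha)}\quad\text{for all }s>0.\tag{13}$$

Letting $\tau\to0$ proves the first assertion.

Now set $\tau=n^{-1/2}$ and $\mathcal F=\{sx,\ sg:s>0\}$. The superlevel sets form two chains, so their VC-dimension is at most two. Under both pooled laws, $y$ is uniform and independent of $x$. Let $\hat p_a(i)$ be the frequency of $y=i$ in the sample of rate $a$, and put $\Delta_i=\hat p_1(i)-\hat p_2(i)$. Consider three events.

- $E_1$: the two empirical distribution functions of $x$ differ by at most $C_1/\sqrt n$. For a suitable constant $C_1$, this has probability at least $1/2$.
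- $E_2$: $\Delta_1\ge C_2/\sqrt n$ and $\Delta_2\le0$. This is independent of $E_1$. For any fixed $C_2$, its probability has a positive limit by the central limit theorem.
- $E_3$: $n_*\ge n/4$, and the empirical relaxed gaps of $s_1g$ and $s_2g$ have opposite signs. Its probability tends to one, since $\kappa\sqrt n\to\infty$.

On $E_1$, every $sx$ has empirical relaxed criterion at most $1/2+C_1/\sqrt n$. On $E_3$, the empirical relaxed gap of $sg$ vanishes at some $s\in[s_1,s_2]$. For this $s$, put

$$\phi_i=\sum_j\hat p_2(j)\tanh\frac{s(g(i)-g(j))}2.$$

Then $\phi_3\ge\phi_2$, and $\phi_1-\phi_3\ge c_1$ for a constant $c_1>0$ depending only on $s_1,s_2$. Antisymmetry gives $\sum_i\hat p_2(i)\phi_i=0$. On $E_2$, the empirical relaxed criterion of $sg$ is thus

$$\frac12+\frac12\big(\Delta_1(\phi_1-\phi_3)+\Delta_2(\phi_2-\phi_3)\big)\ge\frac12+\frac{c_1C_2}{2\sqrt n}.$$

Choose $C_2=2(C_1+3)/c_1$. On $E_1\cap E_2\cap E_3$, this value exceeds that of every $sx$ by more than $n_*^{-1/2}$. Every output is then a positive multiple of $g$, and (13) applies. □

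## IV. CONCLUSION AND DISCUSSION

For the criterion of [1], and for every continuous function of finitely many AUCs, the logistic relaxation is inconsistent exactly when some possibly randomized optimum needs its ties. In the two-sample setting, apart from countably many weights, this can happen only when the penalty is strong enough to close the gap. In that regime the relaxation can report a zero gap for a function whose true gap is nonzero. Even when $\nu$ has a bounded density, so that the relaxation is consistent, the worst-case learning rate falls from $n^{-1/2}$ to $n^{-1/4}$. By (11), adding Gumbel noise to the learned scores restores the rate $n^{-1/2}$ relative to the best function in the class, for every distribution.

Consistency here refers to the best of all functions. For a class far from that optimum, the approximation term in (11) remains and passes through the bounds of Theorem 2. We have not optimized $\beta$, and we do not claim that gradient methods find a near-maximizer of the nonconvex relaxed criterion. Misspecified classes and local maximizers remain to be studied.
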